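# Minimax exponents for non-parametric prediction of smooth autoregressive sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a bounded sequence, under the absolute loss, against continuously differentiable $L$-Lipschitz functions of its last $d\ge2$ values. For noiseless data and smoothness $\beta\ge1$, exogenous covariables give the minimax exponent $(1-\beta/d)_+$ for every $L$. We show that the autoregressive exponent is $(1-\beta/D)_+$, for an effective order $D$ defined by products of companion matrices. The exponent is the worst one over all bounds on the smoothness, and at most $d-1$ values of $L$ are excluded. We prove that $D\le\max\{1,d\log_2(1+L^2)\}$, and that $D\sim d\log_2(1+L^2)$ as $d\to\infty$ for fixed $L\le1$. For $\beta=1$ and $D\ge2$, we also determine the exponent at every level of noise. Differentiability cannot be dropped.

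## 1 Introduction

At each time step $t=1,2,\dots$, a forecaster who knows $y_{1-d},\dots,y_{t-1}\in[0,1]$ forms a prediction $\hat y_t$ of $y_t\in[0,1]$. Throughout, $d\ge2$, and $\mathbf x_t=(y_{t-d},\dots,y_{t-1})$ is the current *window*. Let $\mathcal L_L^d$ be the set of functions from $[0,1]^d$ to $[0,1]$ that are $L$-Lipschitz for the Euclidean norm. The loss of $f\in\mathcal L_L^d$ and the regret against it are
$$
\Lambda_T(f)=\sum_{t=1}^T|f(\mathbf x_t)-y_t|,\qquad R_T(f)=\sum_{t=1}^T|\hat y_t-y_t|-\Lambda_T(f).
$$

Gaillard and Baudin [GB14] obtain a regret of order $T^{(d+1)/(d+2)}$ by feeding the windows to a regression tree, as if they were exogenous covariables. They also observe that their tree does better when the covariables are unevenly spread. But a sequence that $f$ predicts well is close to an orbit of $f$, and this limits how its windows can spread. We ask how much can be gained from that constraint.

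A *class of smoothness $1$* consists of the continuously differentiable $f\in\mathcal L_L^d$ whose gradients have a prescribed modulus of continuity. For $\beta>1$, a *class of smoothness $\beta$* consists of the $f\in\mathcal L_L^d$ whose Hölder norm of order $\beta$ is at most a prescribed constant. Such a class is contained in a class of smoothness $1$. For a class $\mathcal F$ and $0\le\Lambda\le T$, the minimax regret is
$$
V_T(\mathcal F,\Lambda)=\inf_{\text{strategies}}\ \sup\bigl\{R_T(f):\ (y_t),\ f\in\mathcal F,\ \Lambda_T(f)\le\Lambda\bigr\}.
$$

**Literature review.** With exogenous covariables and $d>2$, the minimax exponent against Lipschitz functions is $1-1/d$ [RS15]. It is attained by chaining [GG15, CGGG17, LGW25]. Random bumps on a grid show that neither a small $L$, nor continuous differentiability alone, nor the absence of noise lowers it. Some algorithms adapt to the dimension of the set of covariables [KO13, KC20], which they treat as a given feature of the data. Prediction of dynamical systems under the zero-one loss is studied in [RST24].

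The idea that prediction errors are governed by the dimension of an attractor goes back to [FS87]. For a given smooth map, that dimension is at most the Lyapunov dimension [KY79, DO80, Hun96]. To our knowledge, its worst case over autoregressions with a given Lipschitz constant, and the resulting minimax regret, have not been determined.

**Our approach.** Section 2 defines an effective order $D\in[1,d]$ and evaluates it. Section 3 counts the cells visited by the windows and derives upper bounds. Section 4 proves the lower bound by turning any expanding product of companion matrices into a smooth autoregression that is hard to predict. Section 5 combines the two in Theorem 4, our main result.

**Contributions.** Under the restrictions stated in Theorem 4, we identify the minimax exponents and find that they depend on $L$. We give the sharp asymptotic value $d\log_2(1+L^2)$ of the effective order for $L\le1$. Finally, we show that the gain disappears to first order in $d$ if differentiability is dropped.

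Below, $C$ and $c$ denote positive constants that do not depend on $T$, $\Lambda$, the scale $\delta$, the sequence, or the choice of $f$ within its class.

## 2 The effective order

A function $f$ moves the window by the map $F(\mathbf x)=(x_2,\dots,x_d,f(\mathbf x))$. Its Jacobian is a companion matrix
$$
A_a:\mathbf x\mapsto(x_2,\dots,x_d,\langle a,\mathbf x\rangle),\qquad \|a\|\le L.
$$
Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of a matrix $A$. For $s=k+\theta\le d$, with $k$ an integer and $0<\theta\le1$, put $\varphi^s(A)=\sigma_1\cdots\sigma_k\,\sigma_{k+1}^\theta$. This function is submultiplicative in $A$ [Fal88], and $\varphi^s(A)^{1/s}$ is nonincreasing in $s$. Define
$$
P(s,L)=\lim_{n\to\infty}\frac1n\log\max_{\|a_1\|,\dots,\|a_n\|\le L}\varphi^s(A_{a_n}\cdots A_{a_1}).
$$
By submultiplicativity, the limit exists and equals the infimum over $n$. It is finite, because $A_a^d=LI$ for $a=(L,0,\dots,0)$. Moreover $P(s,L)/s$ is nonincreasing in $s$.

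The *effective order* and its left limit are
$$
D=D(L)=\sup\bigl(\{1\}\cup\{s\in[1,d]:P(s,L)\ge0\}\bigr),\qquad D_-=\sup_{L_0<L}D(L_0).
$$

**Lemma 1 (Regularity in $L$).** *If $L<1/\sqrt d$, then $D=1$. Moreover $D_-=D$ for all but at most $d-1$ values of $L>0$.*

The proof is in Appendix A. We call $L$ *regular* if $D_-=D$.

**Theorem 1.** *For all $d\ge2$ and $L>0$,*
$$
\bigl\lfloor d/\lceil L^{-2}\rceil\bigr\rfloor\ \le\ D\ \le\ \max\{1,\ d\log_2(1+L^2)\}.
$$
*For fixed $L\le1$, both $D/d$ and $D_-/d$ tend to $\log_2(1+L^2)$ as $d\to\infty$.*

**Orders of magnitude.** We have $D<d$ exactly when $L<1$. For $d=100$ and $L=0.3$, three times the contraction threshold $1/\sqrt d$, the effective order lies between $8$ and $12.5$.

*Proof.* **Upper bound.** Let $J$ be a product of $d$ companion matrices with $\|a\|\le L$. Its rows $v_1,\dots,v_d$ express the $d$ new values as linear forms in the initial window. Put $G_0=I$ and $G_i=G_{i-1}+v_iv_i^\top$.

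The quantity $\mathbf x^\top G_{i-1}\mathbf x$ is the sum of the squares of all values preceding the $i$-th new one. Hence $\langle v_i,\mathbf x\rangle^2\le L^2\,\mathbf x^\top G_{i-1}\mathbf x$ for all $\mathbf x$, which means that $v_i^\top G_{i-1}^{-1}v_i\le L^2$. Thus $\det G_i\le(1+L^2)\det G_{i-1}$, and
$$
\prod_{i=1}^d\bigl(1+\sigma_i(J)^2\bigr)=\det(I+J^\top J)=\det G_d\le(1+L^2)^d.
$$
Since $(2\sigma)^\theta\le1+\sigma^2$ for $0\le\theta\le1$, we get $\varphi^s(J)\le2^{-s}(1+L^2)^d$. So $P(s,L)<0$ when $s>d\log_2(1+L^2)$.

**Lower bounds.** Let $p(w)=1-\sum_{i=1}^da_iw^{d+1-i}$. The inverses of its zeros are eigenvalues of $A_a$. If $p$ has $k$ zeros in the closed unit disc, then $\varphi^k(A_a^n)=\|\wedge^kA_a^n\|\ge1$ for all $n$, so $D(\|a\|)\ge k$. Also $1+\|a\|^2=\int|p|^2$, where integrals are taken against the uniform probability on the unit circle.

For the first bound, take $m=\lceil L^{-2}\rceil$, $k=\lfloor d/m\rfloor$ and $p(w)=1-\frac1m\sum_{j=1}^mw^{jk}$. If $k\ge1$, this polynomial vanishes at the $k$-th roots of unity and has $\|a\|^2=1/m$.

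For the limit, fix $0<\kappa<\log_2(1+L^2)\le1$, and let $E$ be the arc $\{|\arg w|\le\pi\kappa\}$. Approximating the indicator of $E$ gives a real even trigonometric polynomial $g$ such that
$$
g>1\ \text{ on }E,\qquad \int\log(1+g^2)<\log(1+L^2).
$$
Szegő's theorem [GS58] states that, for a continuous weight $W>0$, the infimum of $\int|b|^2W$ over polynomials with $b(0)=1$ equals $\exp\int\log W$. So some such $b$ has $\int|b|^2(1+g^2)<1+L^2$. The weight is even, so by convexity we may take $b$ with real coefficients.

View $g$ as a Laurent polynomial, and set
$$
p(w)=b(w)\bigl(1+w^ng(w)\bigr),\qquad n=d-\deg b-\deg g.
$$
For large $d$, this is a real polynomial of degree at most $d$ with $p(0)=1$. The cross term $\int|b|^2gw^n$ vanishes, so $\int|p|^2<1+L^2$.

The arc $E$ contains at least $\kappa n-1$ solutions of $w_0^n=-1$. Let $r=\min\{1,\frac12\min_E\log g\}$. For each solution, substitute
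$$
w=w_0\exp\bigl((z-\log g(w_0))/n\bigr),\qquad |z|\le r.
$$
Then $1+w^ng(w)=1-e^z+O(1/n)$, uniformly in $w_0$ and $z$. For large $n$, Rouché's theorem gives a zero in each of these regions. The regions are disjoint and lie in the unit disc. Hence $D_-\ge\kappa d-O(1)$, and we let $\kappa\uparrow\log_2(1+L^2)$. ∎

## 3 Upper bounds

In this section, either $D<s\le d$ or $s=d$. The letter $\delta$ denotes a number of the form $2^{-j}$ with $j\ge0$. A *$\delta$-cell* is a cell of the dyadic partition of $[0,1]^d$ with side $\delta$.

### 3.1 The cells visited by the windows

The next lemma adapts the covering argument of [DO80, Hun96] to finite noisy orbits.

**Lemma 2 (Visited cells).** *For every class $\mathcal F$ of smoothness $1$, there are $C$ and $n$ with the following property. Take $f\in\mathcal F$, any sequence, and $T\ge2$. Put*
$$
\tau=n\lceil\log_2T\rceil,\qquad \nu_t=\sum_{u=t-\tau}^{t-1}|y_u-f(\mathbf x_u)|.
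$$
*For every $\delta\in[1/T,1]$, the windows $\mathbf x_t$ with $\tau<t\le T$ and $\nu_t\le\delta$ meet at most $C\delta^{-s}$ of the $\delta$-cells.*

*Proof.* The case $s=d$ is trivial. Otherwise $P(s,L)<0$. Write $s=k+\theta$ and $\kappa=e^{nP(s,L)/2}$. For large $n$, the Jacobian of $F^n$ at every point has $\varphi^s\le\kappa$.

**One step.** Let $\sigma_i$ be the singular values of this Jacobian at $\mathbf x$. Define $r=r(\mathbf x)$ by
$$
r^\theta\prod_{i\le k}\max(r,\sigma_i)=\kappa.
$$
The left side is increasing in $r$. Therefore $r\ge\sigma_{k+1}$, and $r_0\le r\le\kappa^{1/s}$ with $r_0=(\kappa(1+L)^{-nk})^{1/\theta}$. The image of the unit ball under the Jacobian is thus covered by at most $2^k\kappa r^{-s}$ cubes of half-side $r$.

Let $\rho(\mathbf x)$ be the smallest integer power of two that is at least $6\sqrt d\,r(\mathbf x)$. It has $H=O(n)$ possible values. Fix $n$ so large that $\rho\le1/2$ everywhere and $H2^k(12\sqrt d)^s\kappa\le1/2$.

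The Jacobians of $F^n$ have a common modulus of continuity over $\mathcal F$. So there is $R_0\le1$ such that linearizing $F^n$ over a distance $R\le R_0$ makes an error of at most $r_0R$.

**A tree of sets.** We build subsets of the cube, each carrying a label that bounds its diameter. The roots form a fixed finite cover, with label $R_0$.

Let $E$ have label $R$. For each value $\rho$ such that $E_\rho=\{\mathbf x\in E:\rho(\mathbf x)=\rho\}$ is nonempty, linearize at a point of $E_\rho$. This covers the closed $r_0R$-neighbourhood of $F^n(E_\rho)$ by at most $2^k\kappa r^{-s}$ sets of diameter at most $2(\sqrt d+2)rR\le\rho R$. Their intersections with the cube are children of $E$, with label $\rho R$.

The $s$-th powers of the labels of all the children of $E$ sum to at most $R^s/2$. Over the whole tree, the $s$-th powers therefore sum to at most $C$.

**Following the sequence.** Put $\delta'=(1+L)^n\delta/r_0^2$. We may assume $\delta'<R_0$, since otherwise $\delta\ge c$. Given $t$ as in the statement, take the least $j$ for which
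$$
R_0\prod_{i=1}^j\rho(\mathbf x_{t-in})\le\delta'.
$$
Then $jn\le\tau$, and the left side exceeds $r_0\delta'$. For $u=t-jn,t-(j-1)n,\dots,t-n$, we have
$$
\|\mathbf x_{u+n}-F^n(\mathbf x_u)\|\le(1+L)^n\nu_t\le r_0\cdot r_0\delta'.
$$
We can thus descend the tree from a root containing $\mathbf x_{t-jn}$ to a set containing $\mathbf x_t$, whose label lies in $(r_0\delta',\delta']$. There are at most $C\delta^{-s}$ such sets, and each meets at most $C$ of the $\delta$-cells. ∎

### 3.2 Two strategies

The first strategy is the chaining tree of [LGW25], run with ordinary gradient steps. It depends only on $d$ and $L$.

> **Algorithm 1.** Let $b=\max(1,L\sqrt d)$. Each $\delta$-cell $Q$ stores $\vartheta_Q\in[-b\delta,b\delta]$, initially $0$. At time $t$:
>
> 1. Compute $\tilde y_t=\sum_{Q\ni\mathbf x_t}\vartheta_Q$, summing over all scales, and predict its projection onto $[0,1]$.
> 2. Observe $y_t$. For each cell $Q\ni\mathbf x_t$, of side $\delta$ and visited for the $i$-th time, subtract $2b\delta\,i^{-1/2}\operatorname{sign}(\tilde y_t-y_t)$ from $\vartheta_Q$, and project onto $[-b\delta,b\delta]$.

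The second strategy, meant for noiseless sequences, predicts with any function of $\mathcal F$ that fits the past exactly.

The bounds involve the quantity
$$
\Delta_s(T,\Lambda)=\max\bigl\{T^{-1/s},\ T^{-1/d}(\Lambda/T)^{1-s/d}\bigr\}.
$$

**Theorem 2.** *Let $D<s\le d$ or $s=d$, and let $T\ge2$.*

*(a) Let $\mathcal F$ have smoothness $1$. For all sequences and all $f\in\mathcal F$, Algorithm 1 satisfies*
$$
R_T(f)\le C\Bigl(\sqrt T+T\Delta_s\bigl(T,\Lambda_T(f)\bigr)\Bigr)\log^3T.
$$

*(b) Let $\mathcal F$ have smoothness $\beta\ge1$. Then $V_T(\mathcal F,0)\le C\,T^{(1-\beta/s)_+}\log^3T$.*

*Proof of (a).* Write $f(\mathbf x)=\sum_{Q\ni\mathbf x}\vartheta_Q^\star$ by telescoping the values of $f$ at the centres of the cells. Then $|\vartheta_Q^\star|\le b\delta$ for a $\delta$-cell $Q$.

Projected gradient descent on an interval of length $2b\delta$, with the above steps and gradients in $[-1,1]$, has linear regret at most $3b\delta\sqrt i$ after $i$ rounds [Zin03]. By convexity of the loss,
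$$
R_T(f)\le3b\sum_\delta\delta\sum_{\delta\text{-cells }Q}\sqrt{\#\{t\le T:\mathbf x_t\in Q\}}.
$$
This bound is subadditive in the set of rounds. The scales $\delta<1/T$ contribute at most $C$, and the first $\tau$ rounds contribute at most $C\tau$.

Group the other rounds according to the smallest $\rho=2^{-j}$ with $\rho\ge\min\{1,\max(\nu_t,T^{-1/s})\}$. There are $O(\log T)$ groups. A group $I$ satisfies
$$
\rho|I|\le2\tau\Lambda_T(f)+2T^{1-1/s}.
$$
By Lemma 2, the number $N_I(\delta)$ of $\delta$-cells it visits is at most $C\delta^{-s}$ for $\delta\ge\rho$. Subdividing the $\rho$-cells gives $N_I(\delta)\le C\rho^{d-s}\delta^{-d}$ for $\delta<\rho$. Both bounds are trivial if $\rho=1$.

The contribution of $I$ at scale $\delta$ is at most $C\delta\sqrt{|I|N_I(\delta)}$. We always have $N_I(\delta)\le|I|$. So if $N_I(\delta)\le K\delta^{-p}$ with $p\ge2$, a weighted geometric mean of the two bounds shows that the contribution is at most $C|I|^{1-1/p}K^{1/p}$.

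For $\delta\ge\rho$, the choice $p=\max(s,2)$ gives $C(\sqrt T+T^{1-1/s})$. For $\delta<\rho$, the choice $p=d$ gives
$$
C(\rho|I|)^{1-s/d}\,|I|^{(s-1)/d}\le C\tau\,T\Delta_s\bigl(T,\Lambda_T(f)\bigr).
$$
Summing over the groups and the $O(\log T)$ scales proves (a). ∎

*Proof of (b).* We analyse the second strategy by the determinant argument used for the eluder dimension [RV13]. Let $\pi(\mathbf x)$ be the vector of monomials of degree less than $\beta$. Fix a $\delta$-cell $Q$ with $\delta\ge1/T$. On $Q$, the difference of two functions of $\mathcal F$ is within $C_0\delta^\beta$ of some $\langle\vartheta,\pi(\cdot)\rangle$ with $\|\vartheta\|\le C_0$, where $C_0\ge1$ is a constant.

Let $t_1<t_2<\cdots$ be the rounds with window in $Q$ and error above $K\delta^\beta$. Put $\pi_i=\pi(\mathbf x_{t_i})$ and $G_i=\delta^{2\beta}I+\sum_{l<i}\pi_l\pi_l^\top$. The function used at time $t_i$ agrees with $f$ at all earlier windows. So some $\vartheta$ satisfies
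$$
\vartheta^\top G_i\vartheta\le iC_0^2\delta^{2\beta},\qquad|\langle\vartheta,\pi_i\rangle|\ge(K-C_0)\delta^\beta.
$$
For $K\ge C_0$, the Cauchy–Schwarz inequality gives $\det G_{i+1}/\det G_i\ge1+(K-C_0)^2/(iC_0^2)$.

All ratios $\det G_i/\det G_1$ are below $2^{i_0}$ for some integer $i_0=O(\log T)$. Take $K=C_0(1+\sqrt{i_0})$. Each of the first $i_0$ such rounds would double the determinant, so there are fewer than $i_0$ of them.

By Lemma 2, at most $Ci_0\delta^{-s}$ rounds after $\tau$ have error above $K\delta^\beta$. Let $\delta_*$ be the smallest scale that is at least $T^{-1/s}$. The total loss is at most
$$
\tau+TK\delta_*^\beta+CKi_0\sum_{\delta\ge\delta_*}\delta^{\beta-s}\le C\,T^{(1-\beta/s)_+}\log^3T.\qquad∎
$$

## 4 Lower bounds

The definition of $D$ allows arbitrary products of companion matrices, while a single $f$ generates only those met along its orbits. The next theorem shows that this makes no difference to the exponents.

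**Theorem 3.** *Let $1<s<D_-$, $\beta\ge1$ and $\eta>0$. There is a class $\mathcal F$ of smoothness $\beta$ such that, for all large $T$ and all $\Lambda\in[0,T]$,*
$$
V_T(\mathcal F,\Lambda)\ge T^{1-\eta}\,\Delta_s(T,\Lambda)^\beta.
$$

Write $s=k+\theta$, so that $1\le k\le d-1$ and $0<\theta\le1$. Fix $L_0<L$ with $s<D(L_0)$. Then $P(s,L_0)\ge0$, and $L_0\ge1/\sqrt d$ by Lemma 1.

### 4.1 Periodic programs

A *program* of length $\ell$ is a list of $C^\infty$ functions $g_1,\dots,g_\ell:\mathbb R^d\to\mathbb R$, repeated periodically. It *computes* the composition of the $\ell$ steps $\mathbf x\mapsto(x_2,\dots,x_d,g_t(\mathbf x))$. It has *type $(K,r)$*, where $K\ge L_0$, if all its functions are $K$-Lipschitz and all but at most $r$ are $L_0$-Lipschitz. A step with $g_t(\mathbf x)=x_1$ is a *copy*. Note that $d$ copies compute the identity.

Let $\psi$ be a smooth $2$-Lipschitz function equal to $l$ on $[2l,2l+1]$ for every integer $l$. For an integer $m\ge2$, put $B=2m$ and $q=B^{-k/\theta}$, so that $q\le B^{-k}\le1/4$. Define
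$$
\Psi_m(\mathbf x)_i=
\begin{cases}
Bx_i-2\psi(Bx_i),& i\le k,\\
qx_{k+1}+\sum_{l=1}^k2B^{-l}\psi(Bx_l),& i=k+1,\\
0,& i>k+1.
\end{cases}
$$
This is a version of the generalized baker's map [FOY83]. It removes the leading digits of $k$ coordinates and stores them in the next one.

**Lemma 3 (Computing a baker's map).** *For every $m_0\ge2$, there are $K$ and $r$ such that the following holds for all large $\ell$. Some program of length $\ell$ and type $(K,r)$, ending with $2d$ copies, computes $\Psi_m$ for some $m\ge m_0$.*

*Proof.* An update $x_i\leftarrow g(\mathbf x)$ that leaves the other coordinates unchanged takes $d$ steps. The $i$-th applies $g$ with permuted arguments, and the others are copies.

An orthogonal matrix is a product of at most $d^2$ coordinate-plane rotations, by angles $|\phi|\le\pi/2$, and at most one sign change. Each rotation is a product of three shears, with coefficients $-\tan(\phi/2)$, $\sin\phi$ and $-\tan(\phi/2)$. After padding, every orthogonal map is therefore computed by exactly $d(3d^2+1)$ steps, all $2$-Lipschitz.

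For every $n$, there is a product $A$ of $n$ companion matrices with $\|a\|\le L_0$ and $\varphi^s(A)\ge1$. Multiplying $A$ on both sides by orthogonal matrices gives the diagonal matrix of its singular values, in any order we like. Do this $k$ times, permuting $\sigma_1,\dots,\sigma_k$ cyclically. Thus $k$ runs of $A$ and $k+1$ orthogonal maps compute
$$
\operatorname{diag}(\underbrace{M,\dots,M}_{k},\sigma_{k+1}^k,\dots,\sigma_d^k),\qquad M=\sigma_1\cdots\sigma_k.
$$
From $\varphi^s(A)\ge1$ we get $M\ge1$ and $\sigma_{k+1}^k\ge M^{-k/\theta}$.

Take $m=\lceil m_0M\rceil$. Then $B/M\le4m_0$ and $q\le\sigma_{k+1}^k$. Follow the diagonal map by the updates
$$
\begin{aligned}
x_{k+1}&\leftarrow q\sigma_{k+1}^{-k}x_{k+1}+\textstyle\sum_{l\le k}2B^{-l}\psi(Bx_l/M),\\
x_i&\leftarrow Bx_i/M-2\psi(Bx_i/M)\qquad(i\le k),\\
x_i&\leftarrow0\qquad(i>k+1),
\end{aligned}
$$
in this order, and then by $2d$ copies. The result is $\Psi_m$. Outside the $kn$ steps that run $A$, the number of steps and their Lipschitz constants are bounded independently of $n$.

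To reach every large length, prepend between $0$ and $k-1$ copies. They permute the coordinates, and the first orthogonal map can undo the permutation. ∎

**Lemma 4 (From a program to an autoregression).** *Fix $K$ and $r$, and let $\ell$ be a large enough power of two. Take a program of length $\ell$ and type $(K,r)$, and let $U>0$. There are a $C^\infty$ function $f_0:\mathbb R^d\to[1/4,3/4]$ with $\sup\|\nabla f_0\|<L$, and $\ell$-periodic sequences $z_t$ and $w_t>0$, with the following property. If*
$$
u_t=g_t(u_{t-d},\dots,u_{t-1})+\xi_t\quad(t\ge1),\qquad |u_t|\le U\quad(t\ge1-d),
$$
*then $y_t=z_t+w_tu_t$ lies in $[0,1]$ and satisfies $y_t=f_0(\mathbf x_t)+w_t\xi_t$ for $t\ge1$. Moreover $\|\mathbf x_t-\mathbf x_{t'}\|\ge c$ whenever $t\not\equiv t'\pmod\ell$.*

The proof, in Appendix B, spreads the cost of the $r$ expensive steps over the period and superposes the sequence on a binary counter.

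### 4.2 Proof of Theorem 3

Choose $m_0$ so that $\lambda=\log m/\log(2m)$ satisfies $\beta(\lambda^{-2}-1)<\eta$ for all $m\ge m_0$. Fix a program from Lemma 3 to which Lemma 4 applies. Let $0<\delta\le\varepsilon\le1/9$ be real numbers, to be chosen below.

**A separated orbit.** Let $p$ and $p'$ be the largest integers with $B^{-p}\ge\delta$ and $q^{p'}\ge9\varepsilon$. Let $(\omega_j)_{j\in\mathbb Z}$ be a de Bruijn sequence of order $p+p'$ over the alphabet $\{0,\dots,m-1\}^k$. That is, it has period $N=m^{k(p+p')}$, and its words of length $p+p'$ at distinct positions modulo $N$ are distinct. Note that
$$
N\ge c\,(\delta^k\varepsilon^\theta)^{-\lambda}.\tag{1}
$$
Define $\mathbf X_j^0\in\mathbb R^d$ by
$$
X_{j,i}^0=\sum_{l\ge0}2\omega_{j+l,i}B^{-l-1}\quad(i\le k),\qquad
X_{j,k+1}^0=\sum_{l\ge1}q^{l-1}\sum_{i\le k}2\omega_{j-l,i}B^{-i},
$$
with the other coordinates zero. The first $k$ coordinates and the inner sums lie in $[0,1)$, and $\Psi_m(\mathbf X_j^0)=\mathbf X_{j+1}^0$.

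Let $j\not\equiv j'\pmod N$. If $\omega_{j+l}\ne\omega_{j'+l}$ for some $0\le l<p$, then one of the first $k$ coordinates of $\mathbf X_j^0$ and $\mathbf X_{j'}^0$ differs by at least $B^{-p}\ge\delta$. Otherwise there is a least $l\in[1,p']$ with $\omega_{j-l}\ne\omega_{j'-l}$. Coordinate $k+1$ then differs by at least
$$
q^{l-1}\Bigl(2B^{-k}-\frac q{1-q}\Bigr)\ge\tfrac23q^l\ge6\varepsilon.
$$

**The noise.** Start the program at $\mathbf X_0^0$. Its last $2d$ steps form two passes of $d$ copies. We add independent symmetric noise $\xi_t$, with $|\xi_t|\le\varepsilon$, at two places only:

- at steps $k+1,\dots,d$ of the first pass, called *spreading steps*;
- at the last step of the second pass, called the *test step*.

The first $k$ coordinates of the state at the end of a period are never affected by this noise. At the next run of $\Psi_m$, the noise is multiplied by $q$ in coordinate $k+1$ and erased in the higher coordinates. So $|u_t|\le U$ for a constant $U$ that depends only on the program. Lemma 4 then provides $f_0$ and the sequence $y_t$.

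Let $\mathbf X_j$ be the state after the first pass of period $j$. Its first $k$ coordinates are those of $\mathbf X_j^0$. Its next coordinate is within $\varepsilon+2\varepsilon q/(1-q)\le2\varepsilon$ of that of $\mathbf X_j^0$. Hence
$$
\|\mathbf X_j-\mathbf X_{j'}\|_\infty\ge\delta\qquad\text{if }j\not\equiv j'\pmod N.\tag{2}
$$
Call $j\in[1,T/\ell]$ *isolated* if the inequality in (2) holds for all other $j'\in[1,T/\ell]$. The test window $\mathbf x_{j\ell}$ is the image of $\mathbf X_j$ under a fixed invertible affine map. With the last claim of Lemma 4, this shows that an isolated test window is at distance at least $c\delta$ from every other window up to time $T$.

**The scales.** Write $\Delta=\Delta_s(T,\Lambda)\in[1/T,1]$. We choose small constants $c_1,c_2,c_3$, in this order, and put
$$
\delta=c_2\Delta^{1/\lambda},\qquad h=c_3\delta^{\beta/\lambda}\le w_\ell\delta.
$$

*Case 1: $\Lambda/T\le T^{-1/s}$.* Here $\Delta=T^{-1/s}$. Take $\varepsilon=\delta$, no spreading noise, and test noise $\pm h/w_\ell$. By (1), $N\ge c\,c_2^{-s\lambda}T\ge T$. So every $j$ is isolated.

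*Case 2: $\Lambda/T>T^{-1/s}$.* Here $T\Delta^d=(\Lambda/T)^{d-s}$ and $\Delta\le\Lambda/T$. Take $\varepsilon=c_1\Lambda/T$, so that $\Lambda_T(f_0)\le\Lambda$ and $\delta\le\varepsilon$. The test noise is $\pm\varepsilon$. The spreading noise is uniform on the multiples of $\delta$ in $[-\varepsilon,\varepsilon]$.

For $j<j'$, condition on everything before the first pass of period $j'$. This shows that $\|\mathbf X_j-\mathbf X_{j'}\|_\infty<\delta$ has probability at most $(2\delta/\varepsilon)^{d-k}$. By (1) and (2), a given $j$ fails to be isolated with probability at most
$$
\frac TN\Bigl(\frac{2\delta}\varepsilon\Bigr)^{d-k}
\le CT\delta^d\varepsilon^{s-d}(\delta^k\varepsilon^\theta)^{\lambda-1}
\le CT\delta^{d\lambda}\varepsilon^{s-d}
=Cc_2^{d\lambda}c_1^{s-d}\le\frac12.
$$

**The comparator.** Add to $f_0$ a rescaled smooth bump at each isolated test window. The bump has height $h$, radius a small constant times $\delta$, and the sign of the test noise. Call the result $f$. The supports of the bumps are disjoint and contain no other window.

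The sum of the bumps has bounded Hölder norm of order $\beta/\lambda>\beta$, and its gradient is at most $Cc_3$. For small $c_3$, all the functions $f$ therefore belong to $\mathcal L_L^d$ and to a single class $\mathcal F$ of smoothness $\beta$. Moreover
$$
\Lambda_T(f)=\Lambda_T(f_0)-h\cdot\#\{\text{isolated }j\}.
$$
This is $0$ in Case 1 and at most $\Lambda$ in Case 2.

Given the past, $y_t$ is symmetric about $f_0(\mathbf x_t)$. Every strategy thus has expected loss at least $\mathbb E\,\Lambda_T(f_0)$. Consequently, for large $T$,
$$
\mathbb E\,R_T(f)\ge\frac h2\lfloor T/\ell\rfloor\ge cT\Delta^{\beta/\lambda^2}\ge T^{1-\eta}\Delta^\beta.
$$
Some realization of the noise has at least this regret. ∎

## 5 The minimax exponents

**Theorem 4.** *Let $d\ge2$, and let $L$ be regular, which excludes at most $d-1$ values.*

*(a) For every $\beta\ge1$, with the supremum taken over the classes of smoothness $\beta$,*
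$$
\sup_{\mathcal F}\ \limsup_{T\to\infty}\frac{\log V_T(\mathcal F,0)}{\log T}=\Bigl(1-\frac\beta D\Bigr)_+.
$$

*(b) Suppose that $D\ge2$. For every $\gamma\ge0$, with the supremum taken over the classes of smoothness $1$,*
$$
\sup_{\mathcal F}\ \limsup_{T\to\infty}\frac{\log V_T(\mathcal F,T^{1-\gamma})}{\log T}
=1-\min\Bigl\{\frac1D,\ \frac1d+\gamma\Bigl(1-\frac Dd\Bigr)\Bigr\}.
$$

*Proof.* For the upper bounds, let $s\downarrow D$ in Theorem 2, or take $s=d$ if $D=d$. When $D\ge2$, the term $\sqrt T$ is at most $T^{1-1/s}$.

For the lower bounds, let $s\uparrow D$ and $\eta\downarrow0$ in Theorem 3. If $D=1$, only (a) is at issue, and the constant functions $0$ and $1$ give $V_T\ge1/2$. ∎

**The role of noise.** For $\gamma=0$, the exponent in (b) is the exogenous one, $1-1/d$. It then decreases linearly in $\gamma$ and reaches $1-1/D$ when the average residual is $T^{-1/D}$. Algorithm 1 attains the whole curve without knowing $\gamma$, $D$ or the class. By Theorem 1, the condition $D\ge2$ holds as soon as $d\ge2\lceil L^{-2}\rceil$.

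**The role of differentiability.** Fix $L<1$, take $\log_2(1+L^2)<\kappa<1$, and let $d$ be large. By Theorems 1 and 2, Algorithm 1 has loss $o(T^{1-1/(\kappa d)})$ on every orbit of every continuously differentiable $f\in\mathcal L_L^d$. No strategy does this on the full class $\mathcal L_L^d$ of [GB14].

**Proposition 1.** *Fix $L>0$ and $0<\kappa<1$, and let $d$ be large enough. For every Borel strategy, there are $f\in\mathcal L_L^d$ and a sequence with $y_t=f(\mathbf x_t)$ for all $t\ge1$, such that*
$$
\liminf_{T\to\infty}\ T^{-1+1/(\kappa d)}\sum_{t=1}^T|\hat y_t-y_t|>0.
$$

The proof is in Appendix C.

**Remaining cases.** Theorem 4 does not cover the non-regular values of $L$, or noisy sequences when $D<2$ or $\beta>1$. It also leaves open the exponent of a single class, since the class in Theorem 3 depends on $s$ and $\eta$.

# Additional material

## A Proof of Lemma 1

If $L\sqrt d<1$, then $\|a\|_1\le L\sqrt d<1$. Every product of $d$ companion matrices then contracts the supremum norm by the factor $L\sqrt d$. So $P(1,L)<0$ and $D=1$.

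For $\mu\ge1$, conjugation by $\operatorname{diag}(\mu,\dots,\mu^d)$ turns $\mu A_a$ into $A_{a'}$, where $a_i'=\mu^{d+1-i}a_i$. Since $\mu\|a\|\le\|a'\|\le\mu^d\|a\|$,
$$
P(s,\mu L)\le P(s,L)+s\log\mu\le P(s,\mu^dL).
$$
Thus $P(s,\cdot)$ is continuous and strictly increasing.

Suppose that $D_-<D$. By this continuity, $P(\cdot,L)$ vanishes on $(D_-,D)$. It therefore vanishes on an open subinterval of some $[k,k+1]$ with $1\le k\le d-1$.

For invertible $A$, the function $s\mapsto\log\varphi^s(A)$ is affine on $[k,k+1]$, and invertible products are dense among all products. So $P(\cdot,L)$ is convex on $[k,k+1]$, which gives $P(k+1,L)\ge0$. The monotonicity of $P(s,L)/s$ gives the reverse inequality. Hence $P(k+1,L)=0$, and for each $k$ this equation has at most one solution $L$. ∎

## B Proof of Lemma 4

Fix $L_1\in(L_0,L)$.

**Step 1: spreading the cost.** Call $t$ expensive if $g_t$ is not $L_0$-Lipschitz. Let $r'\le r$ be the number of expensive steps in a period, and let $\Gamma=\log(K/L_0)$. Define an $\ell$-periodic sequence by $b_0=1$ and
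$$
\log b_t-\log b_{t-1}=\Gamma r'/\ell-\Gamma\,\mathbf 1\{t\text{ is expensive}\}.
$$
Put $\tilde g_t(\mathbf x)=b_t\,g_t(x_1/b_{t-d},\dots,x_d/b_{t-1})$. For $1\le i\le d$, the ratio $b_t/b_{t-i}$ is at most $e^{d\Gamma r/\ell}$, and at most $L_0/K$ times this when $t$ is expensive. So every $\tilde g_t$ has Lipschitz constant at most $L_0e^{d\Gamma r/\ell}$, which is at most $L_1$ for large $\ell$.

**Step 2: a counter.** Since $L_1>1/\sqrt d$, we can choose $\rho\in(0,1/2)$ with $(1-2\rho)\sqrt d\,L_1>1$. Let
$$
z_t=\frac12+\frac1{10}\sum_{0\le i<\log_2\ell}\rho^i\bigl(\lfloor t/2^i\rfloor\bmod2\bigr),\qquad \mathbf z_t=(z_{t-d},\dots,z_{t-1}).
$$
Suppose that $t\not\equiv t'\pmod\ell$, and let $2^i$ be the largest power of two dividing $t-t'$. For every $u$, the integers $t+u$ and $t'+u$ have the same bits below position $i$ and different bits at position $i$. Hence $|z_{t+u}-z_{t'+u}|$ lies between $1-2\rho$ and $1$ times $\rho^i/(10(1-\rho))$. It follows that
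$$
|z_t-z_{t'}|<L_1\|\mathbf z_t-\mathbf z_{t'}\|.\tag{3}
$$

**Step 3: gluing.** Let $U'=U\sqrt d\max_tb_t$. For $\zeta>0$, define on the ball of centre $\mathbf z_t$ and radius $2\zeta U'$
$$
\bar f(\mathbf x)=z_t+\zeta\,\tilde g_t\bigl((\mathbf x-\mathbf z_t)/\zeta\bigr).
$$
On this ball, $\bar f=z_t+O(\zeta)$. For small $\zeta$, the $\ell$ balls are at positive distance from one another. By the strict inequality (3), $\bar f$ is then $L_1$-Lipschitz on their union, with values in $[1/4,3/4]$.

Extend $\bar f$ to $\mathbb R^d$ with the same two properties, by McShane's extension followed by truncation. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on the balls of radius $\zeta U'$, and supported in the interiors of the larger balls. For a mollification $f_1$ of $\bar f$, put
$$
f_0=\chi\bar f+(1-\chi)f_1.
$$
This function is smooth, and $\|\nabla f_0\|\le L_1+\sup\|\nabla\chi\|\,\sup|\bar f-f_1|$. The right side is less than $L$ if the mollification is fine enough.

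Set $w_t=\zeta b_t$. For small $\zeta$, the values $y_t$ lie in $[0,1]$. The window $\mathbf x_t$ lies within $\zeta U'$ of $\mathbf z_t$, which gives the separation claim. There $f_0=\bar f$, so
$$
f_0(\mathbf x_t)=z_t+w_t\,g_t(u_{t-d},\dots,u_{t-1})=y_t-w_t\xi_t.\qquad∎
$$

## C Proof of Proposition 1

Fix an integer $m\ge2$ with $\log m/\log(2m)>\kappa$, and put $h=\lceil(2m/L)^2\rceil$. Let $N=\lfloor m^{d-h}/(11d^{h+2})\rfloor$. For large $d$, we have $N\ge2$ and $\log N\ge\kappa d\log(2m)$.

**Step 1: a cyclic word.** There is a cyclic word $W$ of length $Nd$ over $\{0,\dots,m-1\}$ whose windows of length $d$ differ pairwise in at least $h$ places. Such words are known as robust positioning sequences [KW92, BK16]. We include the short existence proof.

Draw the letters independently and uniformly. Comparing two windows compares $d$ pairs of positions. These pairs form a forest, because $d$ consecutive residues contain no coset of a nontrivial subgroup of $\mathbb Z/Nd\mathbb Z$. So the $d$ agreements are independent, each of probability $1/m$.

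The event that two given windows differ in fewer than $h$ places thus has probability at most $p=d^hm^{h-d}$. It shares letters with at most $4Nd^2$ such events, itself included. Since $4Nd^2\,ep\le1$, the Lovász local lemma shows that all these events can be avoided.

**Step 2: the sequence.** Write $t=bd+i$ with $0\le i<d$, and let $b_j=\lfloor b/N^j\rfloor\bmod N$. Put $\xi^0=0$. For $j\ge1$, let $\xi^j$ be a random sequence of period $dN^j$. Its entries over one period are uniform on $\{0,\dots,m-1\}$, and all these variables are independent. Define
$$
c_t^j=(W_{b_jd+i}+\xi_t^j)\bmod m,\qquad y_t=\sum_{j\ge0}c_t^j(2m)^{-j-1}.
$$

Take $t\ne t'$, and let $j$ be least with $t\not\equiv t'\pmod{dN^{j+1}}$. The digits below level $j$, and the sequence $\xi^j$, are invariant under the shift by $t-t'$.

We claim that the level-$j$ digits of $\mathbf x_t$ and $\mathbf x_{t'}$ differ in at least $h$ places. For $j=0$, this is the property of $W$. For $j\ge1$, the two windows start at the same offset $i$, with the same $b_0,\dots,b_{j-1}$ and different $b_j$. When $b$ increases by one, a carry reaches position $j$ in both windows or in neither. In the first case, they read two distinct windows of $W$. In the second, they read the same rotation of two distinct windows of $W$. This proves the claim.

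The digits beyond level $j$ change any difference by less than $\frac12(2m)^{-j-1}$. Therefore
$$
|y_t-y_{t'}|\le m(2m)^{-j-1}\le L\cdot\tfrac12\sqrt h\,(2m)^{-j-1}\le L\|\mathbf x_t-\mathbf x_{t'}\|.
$$
For every realization, the map $\mathbf x_t\mapsto y_t$ thus extends to some $f\in\mathcal L_L^d$.

**Step 3: the loss.** Let $j(t)\ge1$ be least with $dN^{j(t)}\ge t+d$. The digit $c_t^{j(t)}$ is uniform, and it is independent of the past and of the other digits of $y_t$. Given the past, the error at time $t$ is therefore at least $\frac12(2m)^{-j(t)-1}$ with probability at least $1/2$.

By the strong law for bounded martingale differences, this happens almost surely in at least $T/3$ of the first $T$ rounds, for all large $T$. Finally, for $t\le T$,
$$
(2m)^{-j(t)}\ge cT^{-\log(2m)/\log N}\ge cT^{-1/(\kappa d)}.
$$
Almost every realization thus has the stated property. ∎
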